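# A linear-time solver for positive definite matrices with a local energy decomposition of order $p<d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Huang, Lam and Zhang proposed a nearly-linear time solver for symmetric positive definite matrices that are sums of local semidefinite energy elements. They assume a graph of dimension $d$, a Poincaré inequality of order $p$ on its balls, and a local inverse estimate. We show that for $p<d+1$ the inverse estimate and the logarithmic overhead can both be removed. Suppose that the graph has bounded degree, is volume doubling and has balls growing at least like $k^d$, and that the Poincaré inequality holds for $A/\|A\|_2$. Then a deterministic algorithm builds, in $O(m)$ arithmetic operations, a preconditioner with condition number at most $6$ and application cost $O(m)$, where $m$ is the number of nonzeros. It needs no coordinates, mesh hierarchy or near-kernel vectors. For $p\ge d+1$ the costs acquire a factor $R^{p-d-1+\eta}$, where $R$ is at most the diameter and $\eta>0$ is arbitrary. For integer $d\ge2$ we give two reductions that explain this threshold. A smaller exponent, or a nearly-linear solver for an integer $p\ge d+2$ even under the inverse estimate, would improve polynomially on the conjugate gradient bound for arbitrary energy-decomposed systems on the $d$-dimensional grid.

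## 1. Introduction

Many sparse symmetric positive definite (SPD) matrices are given as sums of small positive semidefinite matrices. Examples are the edge terms of a graph Laplacian, element stiffness matrices, and the squared rows of a least squares problem. Hou, Huang, Lam and Zhang [1] call such a sum an **energy decomposition**. They proposed to extract from it, without geometric input, the coarse spaces that a multiresolution solver needs. We study how cheaply this can be done.

### 1.1 Overview of our results

Let $A$ have order $n\ge2$ and $m$ nonzero entries. Let $G$ be a connected graph on the indices in which the support of every energy element is a clique. Write $\mathcal N_k(v)$ for the closed ball of radius $k$ in $G$. The conditions of [1] are that, for all $v$ and $k\ge1$,

- **(C1)** $\#\mathcal N_k(v)=O(k^d)$;
- **(C2)** $\varepsilon(\mathcal N_k(v),q)=O((hk)^p)$;
- **(C3)** $\varepsilon(\mathcal N_k(v),q)^2\,\delta(\mathcal N_k(v),q)=O(1)$.

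The error factor $\varepsilon$ and the condition factor $\delta$ are recalled in Section 2. Condition (C2) is a Poincaré inequality and (C3) is an inverse estimate. For accuracy $\epsilon$ and a small $l>0$, the main result of [1] gives setup and solve costs of
$$O\big(m\log n\,(\log\tfrac n\epsilon)^{3d+p}\big)\quad\text{and}\quad O\big(m\log n\,(\log\tfrac n\epsilon)^{p+l}(\log\tfrac1\epsilon+\log\log n)\big).$$

The derivation uses three further premises. First, patches of radius $k$ contain on the order of $k^d$ indices. Second, $h$ is the scale of the top of the spectrum, which we read as $\|A\|_2=O(h^{-2p})$. Third, the decay constant $\alpha(\mathcal P)$ of the basis functions is bounded on all levels. We keep the first two premises and drop the third, together with (C3). After rescaling $A$, what remains implies the following assumption. In it, $\underline A_S$ is the sum of the elements supported in $S$.

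**Assumption 1.1.** We have $\|A\|_2\le1$, and there are reals $d,p\ge1$ and integers $q\ge1$, $C_0\ge2$ such that the following hold for all $v$ and $k\ge1$.

**(G)** $\#\mathcal N_1(v)\le C_0$ and $\#\mathcal N_{2k}(v)\le C_0\,\#\mathcal N_k(v)$. If $k\le\operatorname{diam}G$, then $\#\mathcal N_k(v)\ge k^d/C_0$.

**(P)** There is a subspace $\Theta\subset\mathbb R^{\mathcal N_k(v)}$ of dimension at most $q$ with
$$\operatorname{dist}\big(x|_{\mathcal N_k(v)},\Theta\big)\le C_0\,k^p\,\|x\|_{\underline A_{\mathcal N_{C_0k}(v)}}\qquad\text{for all }x\in\mathbb R^n .$$

Our algorithm receives $G$, the elements and the four constants. It is not given the spaces $\Theta$. We count exact arithmetic operations, square roots and comparisons. Implied constants depend only on $d,p,q,C_0$ and on the $\eta$ below.

**Theorem 1.2.** *Let $A$ satisfy Assumption 1.1.*

*(i) If $p<d+1$, a deterministic algorithm constructs in $O(m)$ operations a symmetric linear operator $B$ with*
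$$\tfrac14A^{-1}\preceq B\preceq\tfrac32A^{-1}$$
*that can be applied in $O(m)$ operations. Hence $Ax=b$ is solved to relative error $\epsilon\le\frac12$ in the $A$-norm in $O(m\log\frac1\epsilon)$ operations, setup included.*

*(ii) If $p\ge d+1$, the same holds with $m$ replaced by $mR^{p-d-1+\eta}$, for any fixed $\eta>0$. Here $R=\operatorname{diam}G$, or $R=\min\{\operatorname{diam}G,\kappa_A^{1/(2p)}\}$ if a bound $\kappa_A\ge\|A^{-1}\|_2$ is supplied.*

Part (i) is optimal for fixed $\epsilon$ and does not depend on the condition number of $A$.

The proof has three ingredients.

1. Without (C3), our level with patch radius $r$ may have condition number about $r^{2p-2}$, but it has only $O(nr^{-d})$ unknowns. We construct a cycle that visits it about $r^{p-1}$ times. The total cost is then a sum of terms $nr^{p-1-d}$.
2. The coarse space of level $j+1$ is computed from local problems posed on level $\lfloor\theta j\rfloor$, for a small $\theta>0$, and these are solved by the same cycle. Working on level $j$ would distort the energies too much, and working on level $0$ would cost at least $n$ per level.
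3. The radii grow like $\rho^{j^2}$, which absorbs every loss that is exponential in $j$.

For $p\ge d+1$, part (ii) is weaker than the bound stated in [1] for its narrower class. Our second theorem gives a reason.

Fix integers $d\ge2$ and $s\ge1$. A **grid system** has $s$ unknowns at each site of $\{0,\dots,\ell\}^d$, and $N$ unknowns in total. Its matrix is $H=\sum_yH_y$, where $H_y\succeq0$ involves only the corners of the unit cell $y+\{0,1\}^d$, and $\kappa^{-1}I\preceq H\preceq I$. No ellipticity is assumed. The conjugate gradient bound for such a system is $O(N\kappa^{1/2}\log\frac1\epsilon)$.

**Theorem 1.3.** *Let $d\ge2$ be an integer.*

*(i) Let $p>1$ and $\xi\ge0$. Suppose that, for all fixed $q$ and $C_0$, systems satisfying Assumption 1.1 can be solved to any fixed relative accuracy in $O(mR^\xi)$ operations, with $R$ as above. Then grid systems can be solved in $O(N\kappa^{(d+\xi)/(2p-2)}\log\frac1\epsilon)$ operations.*

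*(ii) Let $p\ge2$ be an integer. Suppose that polynomially conditioned systems satisfying (C1)–(C3) and the two retained premises can be solved to any fixed relative accuracy in $m\log^{O(1)}m$ operations. Then grid systems can be solved in $N\kappa^{d/(2p-3)}\log^{O(1)}(N\kappa)\log\frac1\epsilon$ operations.*

The exponent of $\kappa$ in (i) is below $\frac12$ exactly when $\xi<p-d-1$. The exponent in (ii) is below $\frac12$ when $p\ge d+2$, and it tends to $0$ as $p\to\infty$. These are reductions, not unconditional lower bounds.

### 1.2 Previous works

The method of [1] develops the localized orthogonal decomposition [2] and gamblets [3]. For elliptic problems with known geometry, later sparse Cholesky methods [4] reduce the overhead to about $\log^{2d}(n/\epsilon)$. Two-level methods for spatial networks satisfying a Poincaré inequality are analyzed in [5].

Coarse spaces obtained from local semidefinite energies go back to spectral AMGe [6] and GenEO [7]. Recent algebraic multilevel versions include [8, 9], and a two-level convergence theory is given in [10]. We know of no result in this line that bounds the size of all coarse levels, the setup cost and the convergence rate together under a hypothesis such as (P).

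Our smoothing polynomial and the pattern of Lemma 4.4 come from smoothed aggregation [11, 12]. That theory starts from given tentative coarse spaces with an approximation property corresponding to $p=1$, and its bounds [12, 13] grow with the number of levels.

Our cycle is a recursive Chebyshev iteration of AMLI type [14], run on a redundant generating system as in [15]. Updating each block at a rate given by the square root of its own condition number is a principle of accelerated coordinate descent [16]. The new steps are the shifted recursion that achieves these rates at a cost proportional to the size of each level, and its use inside the setup.

For graph Laplacians [17] and connection Laplacians [18], randomized nearly-linear solvers exist on arbitrary graphs. They rely on structure that general energy elements lack. Kyng and Zhang [19] showed that several slightly larger classes are as hard as general linear systems. Theorem 1.3 is in the same spirit.

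### 1.3 Outline

Section 2 fixes notation and Section 3 constructs the partitions. Sections 4 and 5 assume that suitable coarse spaces $\Phi$ are available, and derive the compressed operators and the solver. Section 6 computes $\Phi$ and proves Theorem 1.2. Section 7 gives two examples, Section 8 proves Theorem 1.3, and Section 9 concludes. Three proofs are deferred to the Appendix.

## 2. Preliminaries

### 2.1 Energy decomposition

We write $|x|$ for the Euclidean norm and $\|x\|_K^2=x^TKx$ for $K\succeq0$. The support of an element is the set of its nonzero rows. We assume that elements with equal supports have been merged. Under (G) there are then $O(n)$ elements, and $m=\Theta(n)$.

The matrix $\underline A_S$ is the **interior energy** of $S$. The **closed energy** $\overline A_S$ is obtained by adding to its diagonal the absolute row sums of the elements that meet both $S$ and its complement. It dominates the principal submatrix of $A$ on $S$. Viewing both as matrices on $\mathbb R^S$, one defines as in [1]
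$$\varepsilon(S,q)=\lambda_{q+1}(\underline A_S)^{-1/2},\qquad \delta(S,q)=\max_\varphi\frac{|\varphi|^2}{\varphi^T\overline A_S^{-1}\varphi}.$$
Here eigenvalues are in increasing order, and $\varphi\ne0$ ranges over the span of the first $q$ eigenvectors of $\underline A_S$. Taking this span as $\Theta$ turns (C2) into (P).

We also need an energy that is additive in $S$. Let $A^S$ be the sum of the elements whose smallest index lies in $S$. Then $\underline A_S\preceq A^S\preceq A$.

### 2.2 Parameters

Fix $\eta\in(0,1)$ and put $\bar p=p+\eta$. If $p<d+1$, take $\eta$ so small that $\bar p<d+1$. Let $\theta=\sqrt{\eta/(2\bar p)}$. Let $\rho$ be an odd integer with $\rho^\eta\ge2$, to be fixed in Theorem 6.4. Define
$$r_j=\rho^{j^2},\quad \gamma_j=\frac{r_{j+1}}{r_j}=\rho^{2j+1},\quad \varepsilon_j=r_j^{\bar p},\quad \mu_j=\frac{2^{-j-3}}{\varepsilon_{j+1}^{2}},\quad t_j=\frac1{r_j^2\mu_j}.$$

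The letters $C,c$ denote positive constants **independent of $\rho$**. Constants in $O(\cdot)$ may depend on $\rho$, and $e^{O(j)}$ denotes a quantity bounded by the $(j+1)$-th power of such a constant. Thus $\gamma_j=e^{O(j)}$. The sequence $t_j$ is increasing, $t_0\ge1$, and
$$\sqrt{t_j}=e^{O(j)}r_j^{\bar p-1}.\tag{2.1}$$

## 3. Construction of the partitions

The partitions depend only on $G$. They come from a hierarchy of nets, each computed in the graph of the previous one.

**Construction 3.1.** Let $G_0=G$, with vertex set $Z_0=\{1,\dots,n\}$. Suppose that $G_j$ is given, with vertex set $Z_j$ and graph distance $D_j$.

1. Choose greedily a maximal set $Z_{j+1}\subset Z_j$ with pairwise $D_j$-distances greater than $\gamma_j$.
2. Give each $y\in Z_j$ a *parent* in $Z_{j+1}$ at $D_j$-distance at most $\gamma_j$. Each point of $Z_{j+1}$ is its own parent.
3. Join two points of $Z_{j+1}$ in $G_{j+1}$ if their $D_j$-distance is at most $3\gamma_j$.

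Let $\pi_jv\in Z_j$ be the ancestor of the index $v$. The level-$j$ *patch* with center $y\in Z_j$ is $P_j(y)=\pi_j^{-1}(y)$.

**Lemma 3.2.** *For integers $l\ge1$ the following hold.*

*(a) If $D_j(y,y')\le l\gamma_j$, the parents of $y,y'$ have $D_{j+1}$-distance at most $l$. If $D_0(u,v)\le lr_j$, then $D_j(\pi_ju,\pi_jv)\le l$.*

*(b) $P_j(y)\subset\mathcal N_{3^jr_j}(y)$.*

*(c) A $D_j$-ball of radius $l$ has at most $(3^{j+1}l)^C$ points.*

*(d) If $\#Z_j\ge2$, then $r_j\le\operatorname{diam}G$ and $\#Z_j\le Cnr_j^{-d}$.*

By (c), breadth-first searches of depth $3\gamma_j$ produce $G_{j+1}$ in $e^{O(j)}\#Z_j$ operations.

Let $J$ be the first $j\ge1$ for which $\#Z_j=1$ or, if $\kappa_A$ is supplied, $\varepsilon_j^2\ge\kappa_A$. Then
$$\#Z_j\le Cnr_j^{-d}\quad\text{and}\quad r_j\le R\qquad(j<J).\tag{3.1}$$

## 4. Operator compression

### 4.1 Requirements on $\Phi$

Every coordinate of level $j$ is attached to a center in $Z_j$. On level $0$ the coordinates are the indices. The matrix $\Phi_j$ maps level $j+1$ to level $j$. We put $\boldsymbol\Phi_j=\Phi_0\cdots\Phi_{j-1}$, with $\boldsymbol\Phi_0=I$.

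**Definition 4.1.** We call $\Phi_j$ **admissible** if it has the following two properties.

First, it is block diagonal, with one block for each $z\in Z_{j+1}$. The rows of this block are the coordinates attached to the children of $z$. It has at most $q$ columns, which are orthonormal and are attached to $z$.

Second,
$$\big|(I-\Phi_j\Phi_j^T)\boldsymbol\Phi_j^Tx\big|\le\varepsilon_{j+1}\|x\|_A\qquad\text{for all }x.\tag{4.1}$$

In particular $\boldsymbol\Phi_j$ has orthonormal columns, and those attached to $y$ are supported in $P_j(y)$. For the rest of this section we assume that $\Phi_0,\dots,\Phi_{j-1}$ are admissible.

### 4.2 Choice of $\Psi$

Since $\gamma_i$ is odd, the formula
$$s_i(\sin^2\vartheta)=\frac{\sin\gamma_i\vartheta}{\gamma_i\sin\vartheta}=\frac1{\gamma_i}\sum_{|l|<\gamma_i/2}\cos2l\vartheta$$
defines a polynomial $s_i$ of degree $(\gamma_i-1)/2$. On $[0,1]$ it satisfies
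$$|s_i(t)|\le1,\qquad t\,s_i(t)^2\le\gamma_i^{-2},\qquad |1-s_i(t)|\le\tfrac12\gamma_i\sqrt t.\tag{4.2}$$
The last bound follows from $1-\cos2l\vartheta\le2|l\sin\vartheta|$.

**Construction 4.2.** Put $A_0=A$ and
$$S_i=s_i(r_i^2A_i),\qquad\Psi_i=S_i\Phi_i,\qquad A_{i+1}=\Psi_i^TA_i\Psi_i,\qquad\boldsymbol\Psi_i=\Psi_0\cdots\Psi_{i-1}.$$
The inherited energies are $A_i^S=\boldsymbol\Psi_i^TA^S\boldsymbol\Psi_i$. We also keep the matrices $M_i=\boldsymbol\Phi_i^T\boldsymbol\Psi_i$. The products $\boldsymbol\Phi_i$ and $\boldsymbol\Psi_i$ are never formed.

Induction with (4.2) gives
$$A_i\preceq r_i^{-2}I,\qquad\|\boldsymbol\Psi_i\|_2\le1.\tag{4.3}$$

**Lemma 4.3 (Inherited locality).** *The matrices $A_i$ and $M_i$ couple only centers at $D_i$-distance at most $1$. The energy $A_i^{P_i(y)}$ is supported within $D_i$-distance $2$ of $y$. Each row of $\Psi_i$ has $e^{O(i)}$ nonzeros. Given $\Phi_i$ and these data on level $i$, one computes $\Psi_i$ and the data on level $i+1$ in $e^{O(i)}\#Z_i$ operations.*

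For $x\in\mathbb R^n$ define
$$c_i=\boldsymbol\Phi_i^Tx,\qquad x_i=\boldsymbol\Psi_ic_i,\qquad w_i=c_i-\Psi_ic_{i+1}.\tag{4.4}$$
Then $x_0=x$ and $x_i=x_{i+1}+\boldsymbol\Psi_iw_i$.

**Lemma 4.4.** *For $i\le j$ we have $\|x_i\|_A\le2(\varepsilon_i/r_i)\|x\|_A$. Moreover,*
$$\sum_{i<j}\mu_i|w_i|^2\le\|x\|_A^2,\qquad|x-x_j|\le4\varepsilon_j\|x\|_A.$$

*Proof.* Let $\|x\|_A=1$ and $g_i=(I-\Phi_i\Phi_i^T)c_i$. Then $|g_i|\le\varepsilon_{i+1}$ and $\Psi_ic_{i+1}=S_i(c_i-g_i)$. By (4.2),
$$\|x_{i+1}\|_A\le\|S_ic_i\|_{A_i}+\|S_ig_i\|_{A_i}\le\|x_i\|_A+\varepsilon_{i+1}/r_{i+1}.$$
The ratio $\varepsilon_i/r_i$ starts at $1$ and at least doubles at each step. This proves the first claim.

Next, $w_i=(I-S_i)c_i+S_ig_i$. By (4.2) again,
$$|w_i|\le\tfrac12r_{i+1}\|x_i\|_A+\varepsilon_{i+1}\le\gamma_i\varepsilon_i+\varepsilon_{i+1}\le2\varepsilon_{i+1}.$$
Hence $\mu_i|w_i|^2\le2^{-i-1}$, and $|x-x_j|\le\sum_{i<j}|w_i|\le4\varepsilon_j$. ∎

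## 5. The multiresolution solver

We state the cycle abstractly, because it is used both for $A$ and for the local problems of Section 6.

Let $a<b$. Let $H_a,\dots,H_b\succeq0$ and $\Psi_a,\dots,\Psi_{b-1}$ be any matrices with
$$H_{i+1}=\Psi_i^TH_i\Psi_i,\qquad H_i\preceq r_i^{-2}I\qquad(a\le i<b).$$
Assume that $H_b$ is positive definite or has order zero. Put $T_bw_b=w_b$ and
$$T_i(w_i,\dots,w_b)=w_i+\Psi_iT_{i+1}(w_{i+1},\dots,w_b).$$
For $t>0$ define the symmetric matrix $K_i(t)$ by
$$\|w\|^2_{K_i(t)}=\|T_iw\|_{H_i}^2+t\sum_{l=i}^{b-1}\mu_l|w_l|^2 .$$
Let $m_i$ bound the cost of applying $H_i$, $T_i$, $T_i^T$ and $H_b^{-1}$, and of a vector operation on $(w_i,\dots,w_b)$.

**Lemma 5.1.** *The matrix $K=K_a(1)$ is positive definite. There is a symmetric linear operator $X$ with $\frac12K^{-1}\preceq X\preceq\frac32K^{-1}$ that can be applied in*
$$O\Big(\sum_{i=a}^{b-1}7^i\sqrt{t_i}\,m_i\Big)$$
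*operations.*

*Proof.* The shift $t_i$ decouples level $i$ from the coarser levels. Put $\Delta_i=\operatorname{diag}(r_i^{-2}I,K_{i+1}(t_i))$ and $y=\Psi_iT_{i+1}(w_{i+1},\dots,w_b)$. We have $t_i\mu_i=r_i^{-2}$, and
$$\|w_i+y\|_{H_i}^2\le2\|y\|_{H_i}^2+2r_i^{-2}|w_i|^2,\qquad \|y\|_{H_i}^2\le2\|w_i+y\|_{H_i}^2+2r_i^{-2}|w_i|^2.$$
It follows that
$$\tfrac13\Delta_i\preceq K_i(t_i)\preceq3\Delta_i.\tag{5.1}$$
Let $t_a'=1$, and $t_i'=t_{i-1}$ for $i>a$. Then
$$(t_i'/t_i)K_i(t_i)\preceq K_i(t_i')\preceq K_i(t_i).\tag{5.2}$$
By downward induction from $K_b(t)=H_b$, all these matrices are positive definite.

We construct symmetric operators $X_i$ that lie between $\frac12$ and $\frac32$ times $K_i(t_i')^{-1}$. Start with $X_b=H_b^{-1}$. Given $X_{i+1}$, precondition $K_i(t_i')$ by $\operatorname{diag}(r_i^2I,X_{i+1})$. By (5.1) and (5.2), the preconditioned spectrum lies in $[t_i'/(6t_i),\,9/2]$.

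Let $X_i$ consist of
$$\nu_i=\Big\lceil\sqrt{27t_i/t_i'}\,\Big\rceil\le7\sqrt{t_i/t_i'}$$
Chebyshev steps for this interval, started at zero. This operator is linear and symmetric. The Chebyshev polynomial of degree $\nu$ is at least $1+\nu^2u$ at the point $1+u$, for $u\ge0$. Hence the error is reduced by a factor of at least $3$ in the $K_i(t_i')$-norm, which completes the induction.

Take $X=X_a$. One application makes $\nu_a\cdots\nu_i\le7^{i+1}\sqrt{t_i}$ steps on level $i$. Each step costs $O(m_i)$ apart from its recursive call. ∎

**Theorem 5.2.** *Suppose that $\Phi_0,\dots,\Phi_{J-1}$ are admissible and that level $J$ has at most $q$ coordinates. Then there is a symmetric operator $B$ with $\frac14A^{-1}\preceq B\preceq\frac32A^{-1}$ that can be applied in*
$$n\sum_{j<J}e^{O(j)}r_j^{\bar p-1-d}\tag{5.3}$$
*operations.*

*Proof.* Delete columns of $\Psi_{J-1}$ until $A_J$ is nonsingular or empty, without changing the range of $\boldsymbol\Psi_J$. Apply Lemma 5.1 with $a=0$, $b=J$ and $H_i=A_i$, and set $B=T_0XT_0^T$.

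The map $T_0$ is onto, so
$$x^T(T_0K^{-1}T_0^T)^{-1}x=\min_{T_0w=x}\|w\|_K^2=\|x\|_A^2+\min_{T_0w=x}\sum_{j<J}\mu_j|w_j|^2.$$
By Lemma 4.4, the right side lies between $\|x\|_A^2$ and $2\|x\|_A^2$. This gives the bounds on $B$.

By Lemma 4.3 and (3.1), we may take
$$m_j=\sum_{l=j}^{J-1}e^{O(l)}nr_l^{-d}=e^{O(j)}nr_j^{-d}.$$
The cost bound now follows from (2.1). ∎

## 6. Choice of $\Phi$

Fix $j<J$ and suppose that $\Phi_0,\dots,\Phi_{j-1}$ are admissible. Put
$$a=\lfloor\theta j\rfloor,\qquad k=3^{j+1}r_{j+1},\qquad l=C_03^{j+1}.$$

### 6.1 The local problems

For $z\in Z_{j+1}$, let $\Omega_z$ be the union of the level-$(j+1)$ patches whose centers lie within $D_{j+1}$-distance $l$ of $z$. Define $\Omega_z^+$ in the same way with $l+1$. Lemma 3.2 gives
$$P_{j+1}(z)\subset\mathcal N_k(z),\qquad\mathcal N_{C_0k}(z)\subset\Omega_z.\tag{6.1}$$
It also shows that each index belongs to at most $\Lambda\le C^{j+1}$ of the sets $\Omega_z^+$.

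For $a\le i\le j$, let $I_i=I_i(z)$ be the set of level-$i$ coordinates attached to centers in $\Omega_z^+$. Then $\#I_j=e^{O(j)}$. By Lemmas 4.3 and 3.2(a), $A_i^{\Omega_z}$ is supported in $I_i$. Let $M_z$ consist of the rows of $M_j$ attached to the children of $z$. Its nonzero columns lie in $I_j$.

For $c\in\mathbb R^{I_j}$ and $w_i\in\mathbb R^{I_i}$, extended by zero, define
$$F_z(c,w)=\varepsilon_a^{-2}\Big\|\boldsymbol\Psi_jc+\sum_{i=a}^{j-1}\boldsymbol\Psi_iw_i\Big\|^2_{A^{\Omega_z}}+\sum_{i=a}^{j-1}\mu_i|w_i|^2,\qquad\|c\|^2_{Q_z}=\min_wF_z(c,w).$$
Finally, set
$$\tau^2=C_0^2k^{2p}\varepsilon_a^2+2^{j+3}\varepsilon_j^2 .$$

The small matrix $Q_z$ inherits the Poincaré inequality.

**Lemma 6.1.** *There is a subspace $Y$ of dimension at most $q$ such that $\operatorname{dist}(M_zc,Y)\le\tau\|c\|_{Q_z}$ for all $c$.*

*Proof.* Let $\mathcal Lu$ be the part of $\boldsymbol\Phi_j^Tu$ attached to the children of $z$. The map $\mathcal L$ is a contraction, and $\mathcal Lu$ depends only on the restriction of $u$ to $P_{j+1}(z)$. Take $Y=\mathcal L\Theta$, with $\Theta$ given by (P) on $\mathcal N_k(z)$.

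Let $u=\boldsymbol\Psi_jc+\sum_i\boldsymbol\Psi_iw_i$. By (P), (6.1) and (4.3),
$$\operatorname{dist}(M_zc,Y)\le\operatorname{dist}(\mathcal Lu,Y)+\sum_i|w_i|\le C_0k^p\|u\|_{A^{\Omega_z}}+\sum_i|w_i|.$$
Since $\sum_{i<j}\mu_i^{-1}\le2^{j+3}\varepsilon_j^2$, the Cauchy–Schwarz inequality bounds the right side by $\tau F_z(c,w)^{1/2}$. Now minimize over $w$. ∎

The matrix $Q_z$ may be singular or have arbitrarily small eigenvalues. We therefore approximate it in the relative sense, which keeps the cost independent of $\|A^{-1}\|_2$.

**Lemma 6.2.** *Matrices $\widetilde Q_z$ with $Q_z\preceq\widetilde Q_z\preceq2Q_z$ can be computed for all $z\in Z_{j+1}$ in a total of*
$$e^{O(j)}\,n\sum_{i=a}^jr_i^{\bar p-1-d}\tag{6.2}$$
*operations.*

*Proof.* Assemble $H_i=\varepsilon_a^{-2}A_i^{\Omega_z}$, for $a\le i\le j$, from the inherited energies of the level-$i$ patches. If $a=j$, then $Q_z=H_j$ and we are done. Assume $a<j$.

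We have $H_{i+1}=\Psi_i^TH_i\Psi_i$ and $H_i\preceq r_i^{-2}I$, and $H_i$ is supported in $I_i$. Restricting $H_i$ to $I_i$ and $\Psi_i$ to $I_i\times I_{i+1}$ preserves these relations. It also preserves $F_z$, because the components discarded on level $i$ lie in the kernel of $H_i$.

Let $w^*$ be the minimizer for a given $c$. Then
$$F_z(c,w)=\|c\|_{Q_z}^2+\|w-w^*\|_K^2,$$
where $K$ is the matrix of Lemma 5.1 for the restricted levels $a,\dots,j-1$, followed by an empty last level.

Starting from $w=0$, perform $\nu$ Richardson steps with the preconditioner $X$. The result $w'$ is linear in $c$, and
$$\|w'-w^*\|_K^2\le4^{-\nu}\|w^*\|_K^2\le4^{-\nu}F_z(c,0).$$
The triangle inequality and (4.3) give
$$F_z(c,0)^{1/2}\le\varepsilon_a^{-1}\Big\|\boldsymbol\Psi_jc+\sum_i\boldsymbol\Psi_iw_i^*\Big\|_{A^{\Omega_z}}+\sum_ir_i^{-1}|w_i^*|\le\Big(1+\sum_{i<j}t_i\Big)^{1/2}\|c\|_{Q_z}.$$
So $\nu=\lceil\log_4(1+\sum_{i<j}t_i)\rceil=O(j^2)$ steps suffice, and we define $\|c\|^2_{\widetilde Q_z}=F_z(c,w')$.

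To form $\widetilde Q_z$, run the iteration for each of the $e^{O(j)}$ unit vectors $c$ and take the Gram matrix. The overlap bound and Lemma 4.3 show that the local quantities $m_i$ sum over $z$ to $e^{O(j)}\#Z_i$. The assembly costs obey the same bound. Lemma 5.1, (2.1) and (3.1) then give (6.2). ∎

### 6.2 Extracting the local basis

Consider the quadratic form $\tau^2\widetilde Q_z-M_z^TM_z$. By Lemma 6.1 it is nonnegative on $\{c:M_zc\perp Y\}$, a subspace of codimension at most $q$. It therefore has at most $q$ negative eigenvalues.

**Construction 6.3 (Construction of $\Phi_j$).** For each $z\in Z_{j+1}$:

1. Diagonalize $\tau^2\widetilde Q_z-M_z^TM_z$ by a congruence, using symmetric Gaussian elimination. Let $U$ be the span of the basis vectors with nonnegative diagonal entries. By Sylvester's law of inertia, at most $q$ basis vectors remain.
2. Subtract from each remaining vector a $\widetilde Q_z$-orthogonal projection onto $U$. Let $U'$ be the span of the results.
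3. Take an orthonormal basis of $M_zU'$ as the block of $\Phi_j$.

The normal equations in step 2 are consistent because $\widetilde Q_z\succeq0$. The three steps cost $e^{O(j)}$ operations for each $z$.

**Theorem 6.4.** *If $\rho$ exceeds a constant depending only on $d,p,q,C_0,\eta$, then $\Phi_j$ is admissible.*

*Proof.* Only (4.1) needs proof. Write $c=u+u'$ with $u\in U$ and $u'\in U'$. The two parts are $\widetilde Q_z$-orthogonal, so
$$\operatorname{dist}(M_zc,M_zU')^2\le|M_zu|^2\le\tau^2\|u\|^2_{\widetilde Q_z}\le\tau^2\|c\|^2_{\widetilde Q_z}\le2\tau^2\|c\|_{Q_z}^2.\tag{6.3}$$

Now let $\|x\|_A=1$ and use the notation (4.4). Insert the restrictions of $c_j$ and of the $w_i$ into $F_z$. The first term becomes $\varepsilon_a^{-2}\|x_a\|^2_{A^{\Omega_z}}$. By the overlap bound and Lemma 4.4,
$$\sum_z\big\|c_j|_{I_j(z)}\big\|_{Q_z}^2\le\Lambda\Big(\varepsilon_a^{-2}\|x_a\|_A^2+\sum_{i<j}\mu_i|w_i|^2\Big)\le5\Lambda .$$
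Summing (6.3) over $z$ yields $|(I-\Phi_j\Phi_j^T)M_jc_j|\le\tau\sqrt{10\Lambda}$. Also $c_j-M_jc_j=\boldsymbol\Phi_j^T(x-x_j)$ has norm at most $4\varepsilon_j$. Hence
$$|(I-\Phi_j\Phi_j^T)c_j|\le\tau\sqrt{10\Lambda}+4\varepsilon_j\le C^{j+1}\big(r_{j+1}^p\varepsilon_a+\varepsilon_j\big).$$

The choice of $\theta$ gives $\varepsilon_a\le r_{j+1}^{\eta/2}$. Each of the two terms in parentheses is therefore at most $\rho^{-\eta(j+1)/2}\varepsilon_{j+1}$. The right side is at most $2(C\rho^{-\eta/2})^{j+1}\varepsilon_{j+1}$. Since $C$ does not depend on $\rho$ or $j$, it suffices to take $\rho^{\eta/2}\ge2C$. ∎

### 6.3 The algorithm and its complexity

**Algorithm 1 (Setup).** For $j=0,\dots,J-1$:

1. Build $G_{j+1}$ by Construction 3.1.
2. If $\kappa_A$ is supplied and $\varepsilon_{j+1}^2\ge\kappa_A$, let $\Phi_j$ have no columns. Otherwise compute $\Phi_j$ by Lemma 6.2 and Construction 6.3.
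3. Compute $\Psi_j$, $A_{j+1}$, $M_{j+1}$ and the inherited patch energies.

Return the operator $B$ of Theorem 5.2.

*Proof of Theorem 1.2.* An empty $\Phi_j$ in step 2 is admissible, because $|x|\le\sqrt{\kappa_A}\|x\|_A$. Thus all $\Phi_j$ are admissible by induction, and level $J$ has at most $q$ coordinates. Theorem 5.2 applies.

Stage $j$ costs at most (6.2). So the setup cost and the application cost (5.3) are both bounded by
$$n\sum_{j<J}e^{O(j)}\sum_{i=\lfloor\theta j\rfloor}^{j}\rho^{(\bar p-1-d)i^2}.$$
If $\bar p<d+1$, the $j$-th term is at most $e^{O(j)}\rho^{-(d+1-\bar p)\lfloor\theta j\rfloor^2}$. This series converges, and the total is $O(n)$.

If $p\ge d+1$, the total is at most $n\,e^{O(J)}r_{J-1}^{\bar p-1-d}$. Since $e^{O(J)}=O(r_{J-1}^\eta)$ and $r_{J-1}\le R$, this is $O(nR^{p-d-1+2\eta})$. Replace $\eta$ by $\eta/2$.

Finally, each step $x\leftarrow x+B(b-Ax)$ multiplies the $A$-norm of the error by at most $\frac34$. ∎

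## 7. Examples

Both examples use the freedom to take $p>1$.

**Example 7.1 (Failure of the inverse estimate).** On a square grid with $n$ sites, let $\partial_1,\partial_2$ be the forward differences, and set
$$\|x\|_A^2=\sum_va_v(\partial_1x(v))^2+\sum_vb_v(\partial_2^2x(v))^2+n^{-2}|x|^2 .$$
The coefficients are arbitrary between two positive constants. Join sites at $\ell^\infty$-distance at most $2$.

On a ball of radius $k$, the difference terms are comparable to a tensor sum of two one-dimensional energies. This sum has a two-dimensional kernel, and its next eigenvalue is at least $ck^{-4}$. After rescaling, Assumption 1.1 holds with $d=p=q=2$, so the system is solved in linear time.

Condition (C3) fails for every fixed $q$. Polynomials in the second coordinate show that $\lambda_{q+1}=O(k^{-4})$. On balls away from the boundary, the Dirichlet inequality in the first coordinate gives $\delta\ge ck^{-2}$.

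**Example 7.2 (Connection Laplacians).** Consider any bounded-degree graph with $\#\mathcal N_k(v)\asymp k^d$ up to its diameter. Let $x_v\in\mathbb R^q$ and
$$\|x\|_A^2=\sum_{uv}a_{uv}|x_u-O_{uv}x_v|^2+\sum_vx_v^TV_vx_v.$$
Here the $O_{uv}$ are orthogonal, the weights lie between two positive constants, and the bounded matrices $V_v\succeq0$ make $A$ definite.

Let $\Theta$ consist of the vectors that are parallel along a breadth-first tree of $\mathcal N_k(v)$. Summing along the tree path shows that each $x_u$ is within $C\sqrt k\,\|x\|_{\underline A_{\mathcal N_k(v)}}$ of the parallel transport of $x_v$. So (P) holds with $p=(d+1)/2$, and Theorem 1.2(i) applies without any further spectral hypothesis.

## 8. Orders beyond the threshold

We prove both parts of Theorem 1.3 with one construction. The idea is to spread each unknown of a grid system over a stiff plate of size $L$.

Put $d'=d$ in case (i) and $d'=d-1$ in case (ii). Let $L$ be the least integer above a large constant such that
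$$L^{2p+d'-d-2}\ge\kappa.\tag{8.1}$$

At each site $v$ of $\{0,\dots,\ell L\}^d$ place vectors $x_\sigma(v)\in\mathbb R^s$, one for each $\sigma\in(\mathbb Z/3)^d$. Then $n=O(NL^d)$. For a site $z$ of the original grid, write $x^z=x_{z\bmod3}$.

For a cell $y$, let $X_y$ be the set of lattice points of the cube $Ly+[0,L]^d$ in case (i), and of its boundary in case (ii). Thus $\#X_y\asymp L^{d'}$. The *plate* $W_z$ is the union of the sets $X_y$ over the cells with corner $z$. Distinct plates with the same residue $z\bmod3$ are at distance at least $L$.

Define
$$\|x\|_A^2=\sum_z\sum_{\substack{u,v\in W_z\\|u-v|=1}}|x^z(u)-x^z(v)|^2+L^{-2}\sum_y\sum_{v\in X_y}\big\|(x^z(v))_z\big\|_{H_y}^2+L^{-2p}|x|^2+\mathcal R(x).\tag{8.2}$$

- In case (i), $\mathcal R(x)$ is the sum of $|x_\sigma(v)|^2$ over the pairs $(\sigma,v)$ for which $v$ lies on no plate of residue $\sigma$.
- In case (ii), $\mathcal R(x)=\sum_\sigma\sum_{|\alpha|=p}|\partial^\alpha x_\sigma|^2$, where $\partial^\alpha$ runs over the forward differences whose stencils fit in the grid.

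Each individual term is an energy element. Join two indices in $G$ if their sites have $\ell^\infty$-distance at most $1$ in case (i), and at most $p$ in case (ii). If $G$ is required to be the sparsity graph of $A$, add $L^{-2p}(x_i-x_{i'})^2$ for every edge at which $A$ vanishes. This affects none of the estimates.

**Lemma 8.1.** *A constant multiple of $A$ satisfies Assumption 1.1 with constants depending only on $d,p,s$, and $\|A^{-1}\|_2\le L^{2p}$. In case (ii), $L^{2p}A$ also satisfies (C1)–(C3) and the two retained premises, with $h=1/L$.*

*Proof of Theorem 1.3.* Let $(\Pi x)_z$ be the mean of $x^z$ over $W_z$. We claim that
$$cL^{d'-2}H\preceq(\Pi A^{-1}\Pi^T)^{-1}\preceq CL^{d'-2}H.\tag{8.3}$$
The middle form, evaluated at $u$, is $\min\{\|x\|_A^2:\Pi x=u\}$.

*Lower bound.* The nearest-neighbor graph of a plate has spectral gap at least $cL^{-2}$. In case (i) the plate is a box. In case (ii) it is a connected union of boundedly many faces, and two adjacent faces unfold into a box. Since $H_y\preceq I$,
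$$\#X_y\,\|\Pi x\|_{H_y}^2\le2\sum_{v\in X_y}\Big(\|(x^z(v))_z\|_{H_y}^2+\sum_{z\text{ corner of }y}|x^z(v)-(\Pi x)_z|^2\Big).$$
Multiply by $L^{-2}$, sum over $y$ and use the gap. This gives $L^{d'-2}\|\Pi x\|_H^2\le C\|x\|_A^2$.

*Upper bound.* Given $u$, put $x_\sigma=\sum_{z\equiv\sigma}\chi_zu_z$. In case (i), $\chi_z$ is the indicator of $W_z$. In case (ii), it is a smooth cutoff that equals $1$ on $Lz+[-L,L]^d$, vanishes outside $Lz+[-\frac43L,\frac43L]^d$, and has $p$-th differences $O(L^{-p})$.

Then $\Pi x=u$. The first sum in (8.2) vanishes, and the second is at most $CL^{d'-2}\|u\|_H^2$. By (8.1), the remaining terms are at most
$$CL^{d-2p}|u|^2\le CL^{d-2p}\kappa\|u\|_H^2\le CL^{d'-2}\|u\|_H^2 .$$
This proves (8.3).

*The reduction.* By (8.3), damped Richardson iteration for $H$ with the preconditioner $L^{d'-2}\Pi A^{-1}\Pi^T$ contracts at a fixed rate. The map $\Pi$ has norm at most one from the $A$-norm to the norm of the middle form in (8.3). So the iteration still contracts if each solve with $A$ has a sufficiently small fixed relative error. Hence $O(\log\frac1\epsilon)$ such solves suffice.

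Finally, $m=O(NL^d)$ and $R=O(L)$. By (8.1), $L=O(\kappa^{1/(2p-2)})$ in case (i) and $L=O(\kappa^{1/(2p-3)})$ in case (ii). ∎

## 9. Conclusion and future works

### 9.1 Summary

Under the growth condition (G), a Poincaré inequality of order $p<d+1$ is enough to solve an energy-decomposed SPD system in linear time, setup included. For $p\ge d+1$ we obtain the exponent $p-d-1+\eta$. In integer dimensions $d\ge2$, any exponent below $p-d-1$ would improve on the conjugate gradient bound for all grid systems.

### 9.2 Future works

Our constants are large and we have not implemented the algorithm. We also do not analyze rounding errors. At $p=d+1$ we prove only the bound $O(mR^\eta)$, and linear time remains open there. For elliptic operators of order $2p$ with $p\ge d+1$, geometric methods do better than Theorem 1.2(ii). It would be useful to find an algebraic hypothesis that captures their additional structure.

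## Appendix: Proofs

**Proof of Lemma 3.2.** If $D_j(y,y')\le\gamma_j$, the parents have $D_j$-distance at most $3\gamma_j$, so they are equal or adjacent. Cutting a path into pieces of length at most $\gamma_j$ gives the first part of (a). The second part follows by induction.

An edge of $G_{j+1}$ has $D_j$-length at most $3\gamma_j$. Hence $D_0\le3^jr_jD_j$ on $Z_j$. This gives $D_0(v,\pi_jv)\le\sum_{i<j}3^ir_{i+1}\le3^jr_j$, which is (b).

For $j\ge1$, distinct points of $Z_j$ have $D_{j-1}$-distance greater than $\gamma_{j-1}$. By (a), their $D_0$-distance is greater than $r_j$. So for all $j\ge0$ the balls $\mathcal N_{(r_j-1)/2}(y)$, $y\in Z_j$, are disjoint. Part (d) follows from the lower growth bound.

For (c), consider the centers $y$ in a $D_j$-ball of radius $l$ about $y_0$. Their disjoint balls all lie in $\mathcal N_{2\cdot3^jr_jl}(y_0)$. This set is contained in $\mathcal N_{3^{j+1}r_jl}(y)$ for each such $y$. By doubling, each of the disjoint balls occupies at least a fraction $(3^{j+1}l)^{-C}$ of it. ∎

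**Proof of Lemma 4.3.** We show by induction that $A_i$ couples only equal or adjacent centers, and that $\boldsymbol\Psi_i$ couples an index $v$ to a center $y$ only if $D_i(\pi_iv,y)\le1$. Both statements hold for $i=0$.

We have $A_{i+1}=\Phi_i^Tf(A_i)\Phi_i$ for a polynomial $f$ of degree $\gamma_i$. Lemma 3.2(a) then gives the first statement on level $i+1$. A nonzero entry of $\boldsymbol\Psi_iS_i\Phi_i$ at $(v,z)$ requires a child $y$ of $z$ with
$$D_i(\pi_iv,y)\le1+(\gamma_i-1)/2\le\gamma_i.$$
This gives the second statement.

In the same way, $\Psi_i$ couples $y$ to $z$ only if $z$ is equal or adjacent to the parent of $y$. Lemma 3.2(c) then bounds the number of nonzeros in each row.

The claim for $M_i$ follows from the supports of the columns of $\boldsymbol\Phi_i$. The elements in $A^{P_i(y)}$ are supported in patches whose centers are equal or adjacent to $y$. This gives the claim for $A_i^{P_i(y)}$.

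For the computation, use $M_{i+1}=\Phi_i^TM_i\Psi_i$ and
$$A_{i+1}^{P_{i+1}(z)}=\Psi_i^T\Big(\sum_{y\text{ child of }z}A_i^{P_i(y)}\Big)\Psi_i.$$
These products, and the $O(\gamma_i)$ products that form $\Psi_i$, decompose into computations on $D_i$-balls of radius $O(\gamma_i)$. Each such ball has $e^{O(i)}$ points. ∎

**Proof of Lemma 8.1.** Balls of $G$ are lattice boxes whose sides are comparable to $\min(k,\ell L)$. This gives (G), (C1) and the two-sided growth bound. Clearly $L^{-2p}I\preceq A\preceq CI$. Let $S=\mathcal N_k(v)$.

*Case (i).* If $2k\ge L$, the term $L^{-2p}|x|^2$ gives (P) with $\Theta=\{0\}$. If $2k<L$, then $S$ meets at most one plate of each residue, and it meets that plate in a box. Let $\Theta$ consist of the vectors that are constant on these boxes and zero elsewhere. The Poincaré inequality on boxes and the term $\mathcal R$ give (P) with $q=3^ds$.

*Case (ii).* Let $q=3^ds\binom{p+d-1}{d}$, the dimension of the space of vector-valued polynomials of degree less than $p$. Put $t=\min(k,L)$.

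We use the discrete Bramble–Hilbert inequality. On a box $Q$ with sides comparable to $\lambda$ and at least $p$, every $x$ is within $C\lambda^p\,\mathcal R_Q(x)^{1/2}$ of such a polynomial $f$. Here $\mathcal R_Q$ keeps the stencils inside $Q$. To prove it, choose $f$ so that all differences of $x-f$ of order less than $p$ have mean zero, and apply the Poincaré inequality $p$ times.

Use this inequality for $k\le L$, and the term $L^{-2p}|x|^2$ for $k>L$. We obtain
$$\lambda_{q+1}(\underline A_S)\ge ct^{-2p},$$
which gives (P) and (C2). For (C3) it remains to prove $\delta(S,q)\le Ct^{-2p}$. For bounded $t$ this follows from $\|\overline A_S\|_2\le C$, so let $t$ be large.

For a constant $\beta\le\frac14$, partition $S$ into boxes $Q$ with sides between $\beta t$ and $2\beta t$. The plates lie in the hyperplanes on which some coordinate is a multiple of $L$. So each $Q$ contains a box of comparable size at distance more than $p$ from all plates and from the complement of $Q$.

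Let $0\le b_Q\le1$ be a smooth bump supported in this smaller box and equal to $1$ on its middle third. By scaling and equivalence of norms on polynomials, every polynomial $f$ of degree less than $p$ satisfies
$$\langle f,b_Qf\rangle\ge c|f|_Q^2,\qquad\|b_Qf\|^2_{\overline A_S}\le C(\beta t)^{-2p}|f|_Q^2,\tag{A.1}$$
with $c,C$ independent of $\beta$. The second bound holds because $b_Qf$ vanishes on the plates and on every element that leaves $S$.

First take $\beta=\frac14$ and a single box $Q$. The functions $b_Qf$ form a space of dimension $q$, so (A.1) gives $\lambda_q(\underline A_S)\le Ct^{-2p}$.

Now let $\varphi$ lie in the span of the first $q$ eigenvectors, and take $\beta$ small. Let $f$ be the best piecewise polynomial approximation of $\varphi$ on the boxes $Q$. The Bramble–Hilbert inequality and the bound on $\lambda_q$ give $|\varphi-f|\le C\beta^p|\varphi|$.

Put $\psi=\sum_Qb_Qf$. For a sufficiently small fixed $\beta$, (A.1) yields $\langle\varphi,\psi\rangle\ge c|\varphi|^2$ and $\|\psi\|^2_{\overline A_S}\le Ct^{-2p}|\varphi|^2$. Therefore
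$$\varphi^T\overline A_S^{-1}\varphi\ge\frac{\langle\varphi,\psi\rangle^2}{\|\psi\|^2_{\overline A_S}}\ge c\,t^{2p}|\varphi|^2,$$
which is the required bound on $\delta(S,q)$. ∎
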